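\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\bW}{\mathbf W}
\newcommand{\bG}{\mathbf G}
\newcommand{\bP}{\mathbf P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}

\title[Radial Distributions on Symmetric Euclidean and Matrix Balls]{Radial Distributions on Symmetric Euclidean and Matrix Balls: a Criterion for Sanov-type Large Deviations}
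\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random vectors and matrices with an arbitrary radial distribution on the unit ball of a symmetric, respectively unitarily invariant, norm are considered. The $\ell_p$- and Lorentz quasi-norms are admitted as well, and the matrices are self-adjoint or rectangular with convergent aspect ratio. If the normalized norms converge, which is always the case along a subsequence, the empirical (spectral) measure is shown to satisfy a large deviation principle if and only if one explicit real random variable does. This holds at every speed whose ratio to the dimension has a limit in $[0,\infty]$, and the possible rate functions are determined. At speeds of at least the order of the dimension, convergence of the norms is also necessary, apart from a degenerate case. As an application, the large deviation principles of Kaufmann and Th\"ale for $p$-radial distributions are extended from gamma-type mixing distributions to a criterion for arbitrary ones, and their rate function is corrected. For self-adjoint and square matrices in Ky Fan balls of proportional order, the rate function and the limiting spectral distribution are computed explicitly.
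\end{abstract}

\maketitle

\section{Introduction}

A norm on $\R^n$ is called symmetric if it is invariant under permutations and sign changes of the coordinates. By a theorem of von Neumann, evaluating such norms at the singular values of a matrix produces exactly the unitarily invariant norms (see \cite[Chapter IV]{Bhatia}). Every symmetric norm therefore comes with a Euclidean unit ball and with a matrix unit ball. In asymptotic geometric analysis one explores these bodies through a random point, whose main statistic is the empirical measure of its coordinates, eigenvalues or singular values. A large deviation principle (LDP) for this random measure, also called a Sanov-type theorem, describes both the typical shape of a point and the probability of every other shape.

For the cone measure on the $\ell_p^n$-sphere such a theorem is due to Kim and Ramanan \cite{KR}. Fr\"uhwirth and Prochno \cite{FP} treated the uniform distribution on Orlicz balls. Recently, Matzberger and Prochno \cite{MP} did so for the Lorentz balls with parameters $1<p<q<\infty$, confirming in this range a conjecture of Kabluchko, Prochno and Sonnleitner \cite{KPS}. In matrix space, Kabluchko, Prochno and Th\"ale \cite{KPT} proved the LDP for the uniform distribution and the cone measure on Schatten $p$-balls, and Juhos, Kabluchko and Prochno \cite{JKP} extended it to rectangular matrices. We are not aware of a corresponding result for general unitarily invariant norms.

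Another line of research keeps the ball and varies the distribution. Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN} introduced $p$-radial distributions on the $\ell_p^n$-ball, indexed by a mixing distribution $\bW_n$ on $[0,\infty)$. Sufficient conditions on $\bW_n$ for large deviations of norms and of random projections are given in \cite{KPT2,KST}. Kaufmann and Th\"ale \cite{KT} added a homogeneous weight, carried these distributions over to matrix $p$-balls, and stated Sanov-type theorems in the Euclidean, the self-adjoint and the non-self-adjoint case \cite[Theorems 5.3, 6.1 and 6.5]{KT}. There, $\bW_n$ is a convex combination of a Dirac mass at zero and a gamma distribution. These three theorems are our starting point.

We remove the restrictions on the radial law, on the norm and on the speed together, and we obtain a condition that is also necessary. The weights in our setting cover vectors, self-adjoint matrices and rectangular matrices with convergent aspect ratio. Let $d_n$ be the dimension, let $\Theta_n$ follow the cone measure, and let $R_n\in[0,1]$ be any independent radius. Suppose that the normalized norms converge to a functional $N$ on probability measures, in the sense of Section \ref{sec:gauges}, and that $s_n\to\infty$ with $d_n/s_n\to\kappa\in[0,\infty]$. Theorem \ref{thm:main} says that the empirical measure of $R_n\Theta_n$ satisfies an LDP with speed $s_n$ \emph{if and only if} the real random variable $U^{1/d_n}R_n$ does, where $U$ is independent and uniform on $[0,1]$. If the latter has rate function $J$, the former has rate function
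$$
J(N(\mu))+\kappa\big(S_N+\log N(\mu)-S(\mu)\big),\qquad 0<N(\mu)\le 1.
$$
Here $S$ is the entropy of the model, for instance the differential or the free entropy, and $S_N$ is its maximum on $\{N\le1\}$. We also determine all functions $J$ that occur. For $\kappa<\infty$ we show that convergence of the norms follows from the LDP, unless the rate function is finite only at $\delta_0$.

The separation of radius and direction is taken from \cite{KT}. For a general norm, however, the direction has no representation through generalized Gaussians, so we estimate weighted volumes directly. The truncation of the logarithmic kernel goes back to Ben Arous and Guionnet \cite{BAG}. Sampling from a truncated measure and interpolating between quantile functions were used for Lorentz balls in \cite{MP}, the latter being a form of McCann's displacement convexity \cite{McCann}. To these tools we add a compactness argument for sequences of norms and a comparison of the ball with its boundary, in which a single coordinate absorbs the missing norm at polynomial cost. This resembles the condensation studied in \cite{SEM}, and it explains why the criterion involves $U^{1/d_n}R_n$ and not $R_n$.

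The paper thus has three aims. After the preliminaries in Section \ref{sec:prelim}, the general criterion is proved in Section \ref{sec:main}. In Section \ref{sec:pradial} we turn it into a necessary and sufficient condition on the mixing distributions $\bW_n$, at the speed considered in \cite{KT}, and characterize the resulting rate functions by a concavity property. This also shows that the formula in \cite{KT} lacks a term coming from the atom of $\bW_n$. In Section \ref{sec:kyfan} we solve the variational problem for Ky Fan balls of self-adjoint and square matrices.

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Notation, weights and entropies}\label{sec:weights}
Let $\K$ be $\R$ or $\R_+=[0,\infty)$. The space $\cM(\K)$ of probability measures carries the weak topology, and $B(\mu,\delta)$ is a closed ball in the L\'evy metric. We write $D_t\mu$ for the image of $\mu$ under $x\mapsto tx$ and $m_q(\mu)$ for its $q$-th absolute moment. For $x\in\R^n$ let $L(x):=\frac1n\sum_i\delta_{x_i}$, and let $x^*$ be the non-increasing rearrangement of $(|x_i|)_{i\le n}$. Similarly,
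$$
\mu^*(u):=\inf\{t\ge0:\mu(|x|>t)\le u\},\qquad 0<u<1,
$$
extended to $u\in\{0,1\}$ by one-sided limits. This function is non-increasing and right-continuous. The letter $U$ denotes a uniform random variable on $[0,1]$, and $\bG(a,1)$ is the gamma distribution with shape $a$ and rate $1$. We use the convention $0\cdot\infty=\infty\cdot0=0$.

Put $\sigma=1$ if $\K=\R$ and $\sigma=2$ if $\K=\R_+$. Our weights are
\begin{equation}\label{eq:weight}
f_n(x):=\prod_{i<j}|x_i^\sigma-x_j^\sigma|^{\beta_n}\prod_{i=1}^n|x_i|^{\gamma_n},\qquad x\in\K^n,
\end{equation}
where $\beta_n,\gamma_n\ge0$, and $\gamma_n=0$ if $\K=\R$. The measure $\Omega_n(\dint x):=f_n(x)\,\dint x$ is homogeneous of degree $d_n:=n+\sigma\beta_n\binom n2+n\gamma_n$. We assume throughout that
\begin{equation}\label{eq:theta}
(\theta_{0,n},\theta_{1,n},\theta_{2,n}):=\frac1{d_n}\Big(n,\ \sigma\beta_n\binom n2,\ n\gamma_n\Big)\longrightarrow(\theta_0,\theta_1,\theta_2).
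\end{equation}
With this notation,
\begin{equation}\label{eq:logf}
\frac1{d_n}\log f_n(x)=\frac{\theta_{1,n}}{n(n-1)}\sum_{i\ne j}\frac1\sigma\log|x_i^\sigma-x_j^\sigma|+\frac{\theta_{2,n}}n\sum_i\log|x_i|.
\end{equation}

Let $\mu$ have a finite moment of some positive order. Set $h(\mu):=-\int\varphi\log\varphi$ if $\mu$ has a density $\varphi$, and $h(\mu):=-\infty$ otherwise. Define
$$
\Sigma_\sigma(\mu):=\frac1\sigma\iint\log|x^\sigma-y^\sigma|\,\mu(\dint x)\mu(\dint y),\qquad
S(\mu):=\theta_0h(\mu)+\theta_1\Sigma_\sigma(\mu)+\theta_2\int\log|x|\,\mu(\dint x).
$$
Each term lies in $[-\infty,\infty)$, and terms with coefficient zero are omitted. We have $S(\delta_0)=-\infty$ and $S(D_t\mu)=S(\mu)+\log t$ for $t>0$. The identity $\log|x|=\int_0^\infty(e^{-t}-e^{-tx^2})\frac{\dint t}{2t}$ gives
\begin{equation}\label{eq:fourier}
\Sigma_1(\mu)=\int_0^\infty\Big(e^{-t}-\E\,\big|\widehat\mu(\sqrt{2t}\,\zeta)\big|^2\Big)\frac{\dint t}{2t},
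\end{equation}
where $\widehat\mu$ is the characteristic function and $\zeta$ is standard Gaussian.

\subsection{Geometry of symmetric balls}\label{sec:gauges}
To include non-convex balls we work with the following class. Powers of vectors and inequalities between vectors are understood coordinatewise.

\begin{df}
Let $r\in(0,1]$. A map $\|\cdot\|:\R^n\to[0,\infty)$ is an $r$-gauge if
\begin{itemize}
\item[(G1)] it is positively homogeneous, $\|(1,\ldots,1)\|=1$, and $x^*\le y^*$ implies $\|x\|\le\|y\|$;
\item[(G2)] $\|(x^r+y^r)^{1/r}\|^r\le\|x\|^r+\|y\|^r$ whenever $x=x^*$ and $y=y^*$;
\item[(G3)] $\|(x_1^*,\ldots,x_k^*,0,\ldots,0)\|^r\ge\frac kn\|x\|^r$ for all $x$ and $k\le n$.
\end{itemize}
\end{df}

\begin{example}
Every symmetric norm, normalized as in (G1), is a $1$-gauge. Here (G3) holds because $\frac knx^*$ is weakly majorized by $(x_1^*,\ldots,x_k^*,0,\ldots,0)$.

For $p,q\in(0,\infty)$ the Lorentz functional $(\sum_iw_i(x_i^*)^p)^{1/p}$, with $w_i$ proportional to $i^{p/q-1}$ and $\sum_iw_i=1$, is an $r$-gauge for $r=\min\{1,p,q\}$. Indeed, (G2) is Minkowski's inequality, and (G3) follows from $w_1+\ldots+w_k\ge(k/n)^{\max\{1,p/q\}}$. The case $p=q$ is $n^{-1/p}\|x\|_p$. Likewise, the weak $\ell_q$-functional $\max_i(i/n)^{1/q}x_i^*$ is a $\min\{1,q\}$-gauge.
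\end{example}

From now on $\|\cdot\|=\|\cdot\|_{(n)}$ is an $r$-gauge on $\R^n$, with $r$ independent of $n$, and $K_n:=\{x\in\K^n:\|x\|\le1\}$. We have
\begin{equation}\label{eq:basic}
\big|\|x\|^r-\|y\|^r\big|\le\|x-y\|_\infty^r\qquad\text{and}\qquad x_k^*\le(n/k)^{1/r}\|x\|.
\end{equation}
The first bound follows from (G2), since $x_i^*\le y_i^*+t\le((y_i^*)^r+t^r)^{1/r}$ for $t=\|x-y\|_\infty$. The second follows from (G1) and from (G3) applied to $(1,\ldots,1)$. Consequently, for $x\in K_n$ the measure $L(x)$ belongs to
$$
\X:=\{\mu\in\cM(\K):\mu(|x|>t)\le t^{-r}\text{ for all }t>0\}.
$$
This set is compact, $|x|^{r/2}$ is uniformly integrable over it, and $(t,\mu)\mapsto D_t\mu$ is a uniformly continuous map from $[0,1]\times\X$ to $\X$.

Let $\cC$ be the set of continuous non-increasing functions $g:[0,1]\to[0,\infty)$, and put $N_n(g):=\|(g(i/n))_{i\le n}\|$. We say that \emph{the gauges converge to $N$} if $N(g):=\lim_nN_n(g)$ exists for every $g\in\cC$. By \eqref{eq:basic} the maps $N_n^r$ are pointwise bounded and equicontinuous in the supremum norm, and $\cC$ is separable. Hence \emph{every sequence of $r$-gauges has a convergent subsequence}. We extend a limit $N$ to measures by
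$$
N(\mu):=\sup\{N(g):g\in\cC,\ g\le\mu^*\}\in[0,\infty].
$$
Then $N(D_t\mu)=tN(\mu)$. Testing with functions that equal $\mu^*(u)$ on $[0,u-\delta]$ and vanish on $[u,1]$, we obtain $\mu^*(u)\le u^{-1/r}N(\mu)$ from \eqref{eq:basic}. Thus $\{N\le1\}\subset\X$, and $N$ vanishes only at $\delta_0$. Moreover,
\begin{equation}\label{eq:dini}
N(g_j)\longrightarrow N(\mu)\qquad\text{if $g_j\in\cC$ and $g_j\uparrow\mu^*$ pointwise on $[0,1]$},
\end{equation}
because $(g-g_j)_+\to0$ uniformly for each $g\in\cC$ below $\mu^*$, by Dini's theorem. Such approximations exist. For $a\in(0,1)$ the function $g_{\mu,a}(u):=2\int_{1/2}^1\mu^*(u+at(1-u))\,\dint t$ belongs to $\cC$, increases to $\mu^*$ as $a\downarrow0$, and satisfies
\begin{equation}\label{eq:sandwich}
\mu^*(u+a(1-u))\le g_{\mu,a}(u)\le\mu^*(u).
\end{equation}
For example, the gauges $n^{-1/p}\|\cdot\|_p$ converge to $N(\mu)=m_p(\mu)^{1/p}$, and the Lorentz gauges converge to $(\frac pq\int_0^1u^{p/q-1}\mu^*(u)^p\,\dint u)^{1/p}$.

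\subsection{Radial distributions on Euclidean and matrix balls}\label{sec:radial}
Let $Y_n$ be distributed according to the normalized restriction of $\Omega_n$ to $K_n$. The law of $\Theta_n:=Y_n/\|Y_n\|$ is the weighted cone measure. A \emph{weighted radial distribution} is the law of $R_n\Theta_n$, where $R_n\in[0,1]$ is independent of $\Theta_n$. Our object of study is
$$
\mu_n:=L(R_n\Theta_n)=D_{R_n}L(\Theta_n).
$$
By homogeneity, $\|Y_n\|$ is independent of $\Theta_n$ and has the law of $U^{1/d_n}$. So the law of $Y_n$ is radial, as is every law on $K_n$ whose $\Omega_n$-density is a function of the gauge.

Now consider real, complex or quaternionic matrices, indexed by $\beta\in\{1,2,4\}$. The matrix ball consists of the matrices whose vector of eigenvalues (self-adjoint case) or singular values (rectangular case) lies in $K_n$. Radial distributions on it are defined in the same way, starting from Lebesgue measure. By Weyl's integration formulas \cite[Propositions 4.1.1 and 4.1.3]{AGZ}, Lebesgue measure induces a multiple of $\Omega_n$ on the randomly ordered eigenvalues or singular values, with the parameters below. Hence $\mu_n$ has the law of the empirical spectral measure of a radially distributed matrix.
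\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c|c|c}
space&$\K$&$\beta_n$&$\gamma_n$&$d_n$&$(\theta_0,\theta_1,\theta_2)$\\\hline
$\R^n$&$\R$&$0$&$0$&$n$&$(1,0,0)$\\
self-adjoint, $n\times n$&$\R$&$\beta$&$0$&$n+\beta\binom n2$&$(0,1,0)$\\
rectangular, $n\times n'$&$\R_+$&$\beta$&$\beta(n'-n+1)-1$&$\beta nn'$&$(0,c,1-c)$
\end{tabular}
\end{center}
In the last row $n'\ge n$ and $n/n'\to c\in[0,1]$. Weights with $\beta_n$ of order $1/n$ interpolate between the first two rows.

\subsection{Tools from large deviations theory}
Measures $\bP_n$ on a Polish space satisfy an LDP with speed $s_n\to\infty$ and lower semi-continuous rate function $I$ if
$$
\limsup_n\frac1{s_n}\log\bP_n(F)\le-\inf_FI\qquad\text{and}\qquad\liminf_n\frac1{s_n}\log\bP_n(O)\ge-\inf_OI
$$
for all closed $F$ and open $O$. The rate function is unique, and it is called good if its sublevel sets are compact. We use four facts, of which (L2)--(L4) concern compact metric spaces.
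\begin{itemize}
\item[(L1)] If two independent sequences satisfy LDPs with the same speed and good rate functions $I_1,I_2$, then their image under a continuous map $F$ satisfies an LDP with good rate function $z\mapsto\inf\{I_1(x)+I_2(y):F(x,y)=z\}$ \cite[Theorem 4.2.1, Exercise 4.2.7]{DZ}.
\item[(L2)] Suppose that for each $x$ the lower and the upper limit of $s_n^{-1}\log\bP_n(B(x,\delta))$ tend to the same value $-I(x)<\infty$ as $\delta\downarrow0$. Then $I$ is lower semi-continuous and the two bounds above hold \cite[Theorem 4.1.11]{DZ}. The proof applies to arbitrary finite measures.
\item[(L3)] Every sequence of probability measures has a subsequence that satisfies an LDP with the given speed \cite[Lemma 4.1.23]{DZ}. Thus the whole sequence satisfies an LDP if and only if all subsequential rate functions coincide.
\item[(L4)] Every lower semi-continuous $I$ with $\min I=0$ is the rate function of some sequence with the given speed. To see this, choose points $x_j$ with $I(x_1)=0$ such that the pairs $(x_j,I(x_j))$ are dense in the finite part of the graph of $I$, and give them masses proportional to $2^{-j}e^{-s_nI(x_j)}$.
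\end{itemize}

\section{Large deviations for weighted radial distributions}\label{sec:main}

The following theorem is our main result. By Section \ref{sec:radial} it applies to Euclidean and matrix balls alike. For a limit $N$ we write $S_N:=\sup\{S(\mu):N(\mu)\le1\}$ and define the entropy deficit
$$
\cD_N(\mu):=S_N+\log N(\mu)-S(\mu)\in[0,\infty]\quad\text{if }0<N(\mu)<\infty,\qquad\cD_N(\delta_0):=0.
$$

\begin{thm}\label{thm:main}
Consider weights \eqref{eq:weight} satisfying \eqref{eq:theta}, a sequence of $r$-gauges with fixed $r$, and arbitrary radii $R_n\in[0,1]$. Let $s_n\to\infty$ with $d_n/s_n\to\kappa\in[0,\infty]$, and put $T_n:=U^{1/d_n}R_n$ with $U$ independent of $R_n$. In {\rm(i)--(iii)} assume that the gauges converge to $N$.
\begin{itemize}
\item[(i)] The value $S_N$ is finite and is attained at a unique measure $\mu_N$, which satisfies $N(\mu_N)=1$. Moreover, $d_n^{-1}\log\Omega_n(K_n)\to S_N$, and $L(\Theta_n)\to\mu_N$ almost surely.
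\item[(ii)] The sequence $(\mu_n)$ satisfies an LDP on $\cM(\K)$ with speed $s_n$ if and only if $(T_n)$ satisfies an LDP on $[0,1]$ with speed $s_n$. If $(T_n)$ has rate function $J$, then $(\mu_n)$ has the good rate function
\begin{equation}\label{eq:rate}
\cI(\mu)=\begin{cases}J(N(\mu))+\kappa\,\cD_N(\mu)&:N(\mu)\le1\\+\infty&:\text{otherwise}.\end{cases}
\end{equation}
\item[(iii)] A function $J:[0,1]\to[0,\infty]$ arises in {\rm(ii)} for some sequence of radii if and only if it is lower semi-continuous, has minimum zero and, in case $\kappa<\infty$, the function $J(t)+\kappa\log t$ is non-decreasing on $(0,1]$.
\item[(iv)] Conversely, let $\kappa<\infty$ and suppose that $(\mu_n)$ satisfies an LDP with speed $s_n$ whose rate function is finite at some $\mu\ne\delta_0$. Then the gauges converge.
\end{itemize}
\end{thm}

\begin{rmk}\text{}
\begin{itemize}
\item[(i)] Let $s_n=d_n$. The cone measure and the uniform distribution both give $J(t)=-\log t$, so that $\cI=S_N-S$ on $\{N\le1\}$. This is the form of the rate function for the balls in \cite{KR,KPT,JKP,MP}. Alternating between the two distributions shows that $(\mu_n)$ may satisfy an LDP although $(R_n)$ does not.
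\item[(ii)] The finiteness assumption in Theorem \ref{thm:main} (iv) cannot be dropped, as $R_n=0$ shows. For $\kappa=\infty$ we do not claim that convergence of the gauges is necessary.
\end{itemize}
\end{rmk}

We first treat the direction $\Theta_n$ and add the radius at the end. In the next three lemmas the gauges converge to $N$. The first two give local estimates for the finite measures
$$
V_n(O):=\Omega_n\big(\{x\in K_n\setminus\{0\}:L(x/\|x\|)\in O\}\big)=\Omega_n(K_n)\,\Pro(L(\Theta_n)\in O),
$$
which are concentrated on $\X$.

\begin{lemma}\label{lem:upper}
Let $\mu\in\X$. Then
$$
\lim_{\delta\downarrow0}\limsup_n\frac1{d_n}\log V_n(B(\mu,\delta))\le S(\mu).
$$
If $N(\mu)>1$, then $V_n(B(\mu,\delta))=0$ for some $\delta>0$ and all large $n$.
\end{lemma}

\begin{proof}
By homogeneity, the points with $\|x\|\ge2^{-1/d_n}$ account for half of $V_n(B(\mu,\delta))$. For large $n$, uniform continuity of dilations places these points in $A_n:=\{x\in K_n:L(x)\in B(\mu,2\delta)\}$. Hence
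\begin{equation}\label{eq:split}
\frac1{d_n}\log V_n(B(\mu,\delta))\le\frac{\log2}{d_n}+\frac{\theta_{0,n}}n\log\vol_n(A_n)+\sup_{A_n}\frac1{d_n}\log f_n.
\end{equation}
Let $\pi$ be the probability measure on $\K$ with density $Z^{-1}e^{-|x|^{r/2}}$. Then
$$
\vol_n(A_n)\le Z^n\exp\Big(n\sup_{x\in A_n}m_{r/2}(L(x))\Big)\,\pi^{\otimes n}(A_n).
$$
Since $m_{r/2}$ is continuous on $\X$, the quantity $\frac1n\log\vol_n(A_n)$ is bounded above. Sanov's theorem \cite[Theorem 6.2.10]{DZ} and lower semi-continuity of the relative entropy $H(\,\cdot\,|\pi)$ further give
$$
\lim_{\delta\downarrow0}\limsup_n\frac1n\log\vol_n(A_n)\le\log Z+m_{r/2}(\mu)-H(\mu|\pi)=h(\mu).
$$
In \eqref{eq:logf} we replace each logarithm by its maximum with $-M$. Up to $O(M/n)$, the two averages then become continuous functionals of $L(x)\in\X$, by uniform integrability. In particular they are bounded above, so that terms with $\theta_{j,n}\to0$ contribute at most $o(1)$ to \eqref{eq:split}. Letting $n\to\infty$, then $\delta\downarrow0$, and then $M\to\infty$ proves the first claim by monotone convergence.

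Suppose that the conclusion of the second claim fails. Then, along a subsequence, there are $x=x^{(n)}$ with $\|x\|=1$ and $L(x)\to\mu$. Let $g\in\cC$ with $g\le\mu^*$, let $\delta\in(0,1)$, and put $k=\lceil(1-\delta)n\rceil$. The monotone functions $L(x)^*$ converge to $\mu^*$ on a dense set, and $g$ is uniformly continuous. So for large $n$ we have $x_i^*\ge g(i/n)-\delta$ for all $i\le k$. By (G3), (G1) and \eqref{eq:basic},
$$
(1-\delta)N_n(g)^r\le\big\|\big(g(1/n),\ldots,g(k/n),0,\ldots,0\big)\big\|^r\le1+\delta^r.
$$
Hence $N(g)\le1$, and therefore $N(\mu)\le1$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $N(\mu)\le1$ and let $O$ be an open neighbourhood of $\mu$. Then $\liminf_nd_n^{-1}\log V_n(O)$ is at least $S(\mu)$, and it is larger than $-\infty$ even if $S(\mu)=-\infty$.
\end{lemma}

\begin{proof}
Replacing $\mu$ by $D_t\mu$ and letting $t\uparrow1$ afterwards, we may assume that $N(\mu)<1$.

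\medskip\noindent\emph{Step 1: Regularization.}
Realize $\xi\sim\mu$ in such a way that $|\xi|=\mu^*(U)$, and let $\mu_{[a]}$ be the law of $\xi$ given $U>a$. By \eqref{eq:sandwich}, the function $g:=g_{\mu,a}$ satisfies $\mu_{[a]}^*\le g\le\mu^*$. As $a\downarrow0$ we have $\mu_{[a]}\to\mu$. If $S(\mu)$ is finite, then also $S(\mu_{[a]})\to S(\mu)$, by dominated convergence in each term.

Let $\nu$ be the convolution of $\mu_{[a]}$ with the uniform distribution on $[0,\varepsilon]$. It has compact support in $\K$ and a bounded density $\varphi$, so all three integrals in the definition of $S(\nu)$ converge absolutely. The convolution does not decrease $h$, by Jensen's inequality, nor $\Sigma_1$, by \eqref{eq:fourier}. On $\R_+$ it does not decrease the integrals of $\log x$ and $\log(x+y)$ either. Therefore $S(\nu)\ge S(\mu_{[a]})$. For small $a$ and $\varepsilon$ we have $\nu\in O$, and there is $\rho$ with
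$$
N(\mu)^r+(2\varepsilon)^r<\rho^r<1.
$$
It suffices to show that $\liminf_nd_n^{-1}\log V_n(O)\ge S(\nu)$ for such $a$ and $\varepsilon$.

\medskip\noindent\emph{Step 2: Volume inside the ball.}
Let $X_1,\ldots,X_n$ be independent with law $\nu$. We can realize them with $|X_i|\le g(U_i)+\varepsilon$, where the $U_i$ are independent and uniform on $[0,1]$. By the Glivenko--Cantelli theorem and uniform continuity of $g$, with probability tending to one we have $X_i^*\le g(i/n)+2\varepsilon$ for all $i$. On this event $\|X\|^r\le N_n(g)^r+(2\varepsilon)^r\le\rho^r$ for large $n$. Thus, for each $\delta>0$, the compact set
$$
A_n:=\{x\in\K^n:\|x\|\le\rho,\ L(x)\in B(\nu,\delta)\}
$$
contains $X$ with probability tending to one. By \eqref{eq:logf} and the laws of large numbers for sums and for U-statistics, $d_n^{-1}\log\big(f_n(X)/\prod_i\varphi(X_i)\big)\to S(\nu)$ in probability. Consequently,
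\begin{equation}\label{eq:inner}
\Omega_n(A_n)\ge\E\bigg[\mathbf 1_{A_n}(X)\frac{f_n(X)}{\prod_i\varphi(X_i)}\bigg]\ge e^{d_n(S(\nu)-o(1))}.
\end{equation}

\medskip\noindent\emph{Step 3: Moving one coordinate outwards.}
Split $A_n$ according to the index and the sign of a coordinate of largest modulus. One of the pieces, say $A_n'$, has measure at least $\Omega_n(A_n)/(2n)$. We assume that $x_1\ge\max_{i\ge2}|x_i|$ on $A_n'$, the other cases being symmetric.

Fix $\eta\in(\rho,1)$, and let $y=(x_2,\ldots,x_n)$ lie in the projection of $A_n'$. By \eqref{eq:basic}, the fibre $F_y:=\{t:(t,y)\in A_n'\}$ is contained in $[\|y\|_\infty,n^{1/r}]$. The map $t\mapsto\|(t,y)\|$ is continuous, non-decreasing and unbounded on $[0,\infty)$, and it is at most $\rho$ on $F_y$. Hence
$$
E_y:=\{t\ge0:\eta\le\|(t,y)\|\le1\}
$$
is an interval to the right of $F_y$. By \eqref{eq:basic} its length is at least $c_\eta:=(1-\eta^r)^{1/r}$. Every factor of $f_n(t,y)$ is non-decreasing in $t\ge\|y\|_\infty$, so that
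$$
\int_{E_y}f_n(t,y)\,\dint t\ge c_\eta\,n^{-1/r}\int_{F_y}f_n(t,y)\,\dint t.
$$
For $x=(t,y)$ with $t\in E_y$ we have $L(x)\in B(\nu,\delta+1/n)$ and $\eta\le\|x\|\le1$. If $\delta$ and $1-\eta$ are small and $n$ is large, this implies $L(x/\|x\|)\in O$. Integrating over $y$ gives
$$
V_n(O)\ge\tfrac12c_\eta\,n^{-1-1/r}\,\Omega_n(A_n).
$$
Since $d_n\ge n$, the claim follows from \eqref{eq:inner}.
\end{proof}

\begin{lemma}\label{lem:unique}
The entropy $S$ has at most one maximizer on $\{N\le1\}$.
\end{lemma}

\begin{proof}
The uniform distribution on $[0,1]$ satisfies $N\le1$. So a maximizer has finite entropy, and in particular no atom at zero. If $\K=\R$, symmetrization preserves $N$. For a non-symmetric measure it strictly increases $h$ and $\Sigma_1$ whenever they are finite, by strict concavity and by \eqref{eq:fourier}, where $\widehat\mu$ is replaced by its real part. Maximizers on $\R$ are therefore symmetric, and for symmetric measures $\Sigma_1=\Sigma_2$.

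In both cases a maximizer $\mu$ is thus determined by $P:=(\mu^*)^q$, where $q:=r/2<1$. If $|x|$ has a density $\varphi$ under $\mu$, the chain rule gives $\varphi(\mu^*)\,|(\mu^*)'|=1$ almost everywhere. Up to an additive constant, $S(\mu)$ therefore equals
\begin{equation}\label{eq:quantile}
\theta_0\int_0^1\log\big(|P'|\,P^{1/q-1}\big)+\theta_1\iint_{u<v}\log\big(P(u)^{2/q}-P(v)^{2/q}\big)\,\dint u\,\dint v+\frac{\theta_2}q\int_0^1\log P.
\end{equation}
The first and the third integrand are strictly concave in $(|P'|,P)$ and in $P$, respectively. For the second, consider $F(a,b):=(a^{2/q}-b^{2/q})^{q/2}$ on $\{a>b>0\}$. Since $a$ is the $\ell_{2/q}$-norm of $(F,b)$, Minkowski's inequality shows that $F$ is concave, and strictly so except along rays through the origin. It follows that $\log F$ is strictly concave.

Let $\nu_0\ne\nu_1$ be maximizers, with functions $P_0,P_1$. Let $\nu$ correspond to $P:=(P_0+P_1)/2$, and take it symmetric if $\K=\R$. If $\theta_0>0$, then $\nu$ has a density, because $P_0(U)$ has one and is a Lipschitz function of $P(U)$. Thus \eqref{eq:quantile} applies to $\nu$ and yields $S(\nu)>S_N$. On the other hand, by the inequality between power means,
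$$
\nu^*\le\Big(\frac{(\nu_0^*)^r+(\nu_1^*)^r}2\Big)^{1/r}=\lim_{a\downarrow0}\Big(\frac{g_{\nu_0,a}^r+g_{\nu_1,a}^r}2\Big)^{1/r}.
$$
By (G2), the functions under the limit satisfy $N\le1$. Hence $N(\nu)\le1$ by \eqref{eq:dini}, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) By Lemmas \ref{lem:upper} and \ref{lem:lower} we can apply (L2) to the measures $V_n$ on $\X$, with speed $d_n$. The function that equals $S$ on $\{N\le1\}$ and $-\infty$ elsewhere is therefore upper semi-continuous. So $S_N$ is attained and finite, and
$$
d_n^{-1}\log\Omega_n(K_n)=d_n^{-1}\log V_n(\X)\longrightarrow S_N.
$$
The maximizer $\mu_N$ is unique by Lemma \ref{lem:unique}, and $N(\mu_N)=1$ by scaling. After division by $V_n(\X)$ we see that $L(\Theta_n)$ satisfies an LDP with speed $d_n$, whose rate function is $S_N-S$ on $\{N\le1\}$ and $+\infty$ elsewhere. Hence $L(\Theta_n)$ lies outside a given neighbourhood of $\mu_N$ with probability at most $e^{-cd_n}$, for some $c>0$ and all large $n$. The Borel--Cantelli lemma gives almost sure convergence.

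\medskip\noindent(ii) At speed $s_n$, the sequence $L(\Theta_n)$ satisfies an LDP with rate function
\begin{equation}\label{eq:cone}
\cI_{\rm cone}(\mu)=\begin{cases}\kappa\,(S_N-S(\mu))&:N(\mu)\le1\\+\infty&:\text{otherwise}.\end{cases}
\end{equation}
For $0<\kappa<\infty$ this is a change of speed. For $\kappa=\infty$ it follows from the bound $e^{-cd_n}$ above. For $\kappa=0$ it follows from (L2), the second claim of Lemma \ref{lem:upper} and the second claim of Lemma \ref{lem:lower}.

Consider a subsequence along which $R_n$ satisfies an LDP with speed $s_n$ and rate function $J_0$. The variables $U^{1/d_n}$ satisfy an LDP with rate function $\kappa\log(1/u)$, as is seen from their distribution function $u^{d_n}$. By (L1), along the subsequence $T_n$ has the rate function
\begin{equation}\label{eq:J}
J(t)=\inf_{t\le\rho\le1}\Big[J_0(\rho)+\kappa\log\frac\rho t\Big]\quad(t>0),\qquad J(0)=\begin{cases}J_0(0)&:\kappa>0\\0&:\kappa=0.\end{cases}
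\end{equation}
Again by (L1), $\mu_n$ has the good rate function
$$
\cI(\mu)=\inf\{J_0(\rho)+\cI_{\rm cone}(\nu):\rho\in[0,1],\ D_\rho\nu=\mu\}.
$$
This is infinite if $N(\mu)>1$. If $\mu=\delta_0$, then $\rho=0$ or $\nu=\delta_0$, which gives $\cI(\delta_0)=J(0)$. If $t:=N(\mu)\in(0,1]$, then $\rho>0$ and $\nu=D_{1/\rho}\mu$. The condition $N(\nu)\le1$ now means $\rho\ge t$, and
$$
S_N-S(\nu)=\log\frac\rho t+\cD_N(\mu)
$$
is a sum of two non-negative terms. Hence \eqref{eq:rate} holds along the subsequence, for every $\kappa\in[0,\infty]$.

By \eqref{eq:rate}, $J$ determines $\cI$. Conversely, $\cI$ determines $J$, since $J(t)=\cI(D_t\mu_N)$ for $t\in[0,1]$. By (L3), every subsequence contains one of the kind just considered. So the subsequential rate functions of $(\mu_n)$ coincide if and only if those of $(T_n)$ do, which proves (ii).

\medskip\noindent(iii) Necessity follows from \eqref{eq:J}. Given $J$ with the stated properties, use (L4) to choose radii with $J_0=J$. Then \eqref{eq:J} returns $J$. For $\kappa=0$ note here that monotonicity and lower semi-continuity force $J(0)=\min J=0$.

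\medskip\noindent(iv) All arguments above remain valid along subsequences. Let $N$ be a subsequential limit of the gauges. By (ii), the given rate function $\cI$ has the form \eqref{eq:rate} for some $J$. By assumption $t_*:=\sup\{t:J(t)<\infty\}$ is positive, and by (iii) $J$ is finite on $(0,t_*)$.

Let $g\in\cC$ be piecewise linear and strictly decreasing. The law $\nu_g$ of $g(U)$ has finite entropy and satisfies $N(\nu_g)=N(g)$. Therefore
$$
\sup\{\lambda>0:\cI(D_\lambda\nu_g)<\infty\}=\frac{t_*}{N(g)}.
$$
Such functions $g$ are dense in $\cC$, so $\cI$ determines $N/t_*$ on $\cC$. Since $N$ takes the value one at the constant function $1$, it determines $N$ as well. Thus all subsequential limits coincide, and the gauges converge.
\end{proof}

\section{Application to $p$-radial distributions}\label{sec:pradial}

Fix $p\in(0,\infty)$ and put $a_n:=d_n/p$. Let $\bW_n$ be any probability measure on $[0,\infty)$, and let
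\begin{equation}\label{eq:BGMN}
R_n:=\Big(\frac{G_n}{G_n+W_n}\Big)^{1/p},\qquad G_n\sim\bG(a_n,1)\text{ and }W_n\sim\bW_n\text{ independent}.
\end{equation}
For the gauge $n^{-1/p}\|\cdot\|_p$, the vector $n^{-1/p}R_n\Theta_n$ has the distribution $\bP_{n,p,\bW_n,f_n}$ of \cite[Section 3]{KT}, and $N(\mu)^p=m_p(\mu)$. The three rows of the table in Section \ref{sec:radial}, with $n'=n$, then give the random measures of \cite[Theorems 5.3, 6.1 and 6.5]{KT}, up to squaring the singular values in the last case. We use the speed $a_n$, so that $\kappa=p$. In these three cases it is asymptotic to $n/p$, $\beta n^2/(2p)$ and $\beta n^2/p$. Define
$$
\Lambda(x):=x-1-\log x,\qquad\chi(v,w):=w-\Lambda\Big(\max\Big\{1,\frac w{1-v}\Big\}\Big),\qquad v\in(0,1),\ w\ge0,
$$
and $\pi_n(M):=-a_n^{-1}\log\Pro(W_n>Ma_n)$.

\begin{thm}\label{thm:pradial}
In the setting of Theorem \ref{thm:main}, let the gauges converge to $N$ and let the radii be given by \eqref{eq:BGMN}.
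\begin{itemize}
\item[(i)] The sequence $(\mu_n)$ satisfies an LDP with speed $a_n$ if and only if the limit
\begin{equation}\label{eq:condA}
\phi(v):=-\lim_n\frac1{a_n}\log\E\,e^{a_n\chi(v,W_n/a_n)}\in(-\infty,\infty]
\end{equation}
exists for every $v\in(0,1)$ and
\begin{equation}\label{eq:condB}
\lim_{M\to\infty}\liminf_n\pi_n(M)=\lim_{M\to\infty}\limsup_n\pi_n(M)=:j.
\end{equation}
With $\phi(1):=\lim_{v\uparrow1}\phi(v)$, the rate function is then
$$
\cI(\mu)=\begin{cases}p\,(S_N-S(\mu))+\phi(N(\mu)^p)&:0<N(\mu)\le1\\j&:\mu=\delta_0\\+\infty&:\text{otherwise}.\end{cases}
$$
\item[(ii)] Let $J$ be as in Theorem \ref{thm:main} {\rm(iii)} with $\kappa=p$, and put $\phi(v):=J(v^{1/p})+\log v$. Then $J$ arises from some sequence $(\bW_n)$ if and only if
$$
\Psi(s):=\phi(1-1/s)+\log s,\qquad s>1,
$$
is either finite and concave or identically $+\infty$.
\end{itemize}
\end{thm}

\begin{proof}
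(i) Consider a subsequence along which $W_n/a_n$ satisfies an LDP on the compact space $[0,\infty]$, with speed $a_n$ and rate function $J_W$. The variables $G_n/a_n$ satisfy an LDP on $(0,\infty)$ with good rate function $\Lambda$, and $(y,w)\mapsto y/(y+w)$ is continuous on $(0,\infty)\times[0,\infty]$. By (L1) and \eqref{eq:J}, $T_n$ satisfies an LDP along the subsequence. Its rate function has $J(0)=J_W(\infty)$ and, for $v\in(0,1)$,
$$
J(v^{1/p})+\log v=\inf\Big\{J_W(w)+\Lambda(y)+\log\frac y{y+w}:\frac y{y+w}\ge v\Big\}.
$$
Now $\Lambda(y)+\log\frac y{y+w}=\Lambda(y+w)-w$, and the constraint reads $y+w\ge w/(1-v)$. Minimizing over $y$ gives
\begin{equation}\label{eq:phi}
J(v^{1/p})+\log v=\inf_{0\le w<\infty}\big[J_W(w)-\chi(v,w)\big].
\end{equation}
The function $\chi(v,\cdot)$ is continuous and tends to $-\infty$ at infinity. We apply Varadhan's lemma \cite[Theorem 4.3.1]{DZ} to its maximum with $-M$ and let $M\to\infty$. This shows that along the subsequence the limit \eqref{eq:condA} exists and equals \eqref{eq:phi}. The left-hand side of \eqref{eq:phi} is non-decreasing and lower semi-continuous on $(0,1]$, hence left-continuous at $1$. By (L3), the limits \eqref{eq:condA} therefore exist if and only if all subsequential rate functions $J$ agree on $(0,1]$.

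Along a subsequence as above, both sides of \eqref{eq:condB} equal $J_W(\infty)$. So \eqref{eq:condB} implies that $J(0)=j$ for each such subsequence. Conversely, suppose that $J_W(\infty)$ always has the same value $j$. Then $\limsup_n\pi_n(M)\le j$ for every $M$. Assume that $\liminf_n\pi_n(M)<j'<j$ for all $M$. We can then choose $n_1<n_2<\ldots$ with $\pi_{n_M}(M)<j'$. Since each $\pi_n$ is non-decreasing, a further subsequence has $J_W(\infty)\le j'$, which is impossible. Hence \eqref{eq:condB} holds. Part (i) now follows from (L3) and Theorem \ref{thm:main} (ii).

\medskip\noindent(ii) If $J$ arises from $(\bW_n)$, then \eqref{eq:phi} gives
$$
\Psi(s)=\inf_{0\le w<\infty}\big[J_W(w)-w+\Lambda(\max\{1,ws\})+\log s\big].
$$
If $J_W(w)<\infty$, the expression in brackets has the non-increasing derivative $\max\{1/s,w\}$ with respect to $s$. Since $\Psi>-\infty$, necessity follows.

For sufficiency, take $W_n=na_n$ if $\Psi\equiv\infty$. Otherwise define
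$$
J_W(w):=\sup_{0<v<1}[\phi(v)+\chi(v,w)]\quad(w<\infty),\qquad J_W(\infty):=J(0).
$$
We have $J_W(0)=J(1)$. For $w>0$, the choice $v=1/(1+w)$ gives $J_W(w)\ge J((1+w)^{-1/p})$. Hence $J_W$ is non-negative and lower semi-continuous on $[0,\infty]$.

We claim that \eqref{eq:phi} holds. The inequality ``$\le$'' is clear. For the converse, fix $v_0=1-1/s_0$ and let $w$ be the right derivative of $\Psi$ at $s_0$. As $\phi$ is non-decreasing, $w\ge1/s_0$. For $s>1$ and $v=1-1/s$,
$$
\phi(v)+\chi(v,w)-w=\begin{cases}\Psi(s)-ws+1+\log w&:s\ge1/w\\\phi(1-1/s)&:s\le1/w.\end{cases}
$$
The first expression is maximal at $s_0$ by concavity, and the second is non-decreasing in $s$. So $J_W(w)=\phi(v_0)+\chi(v_0,w)$, which proves the claim.

In particular, $c:=\min J_W$ is finite. By (L4) there are random variables in $[0,\infty]$ with rate function $J_W-c$. Replacing the value $\infty$ by $n$ does not affect their LDP, and we take the resulting variables as $W_n/a_n$. By the proof of (i), $T_n$ then has rate function $J-c$. Both $J$ and $J-c$ have minimum zero, so $c=0$.
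\end{proof}

We now specialize to the mixing distributions considered in \cite{KT}.

\begin{cor}\label{cor:KT}
In Theorem \ref{thm:pradial}, let $\bW_n=\vartheta_n\delta_0+(1-\vartheta_n)\bG(\alpha_n,1)$ with $\vartheta_n\in[0,1]$ and $\alpha_n>0$. Assume that
$$
\frac{\alpha_n}{a_n}\to\alpha\in[0,\infty),\qquad-\frac{\log\vartheta_n}{a_n}\to c_0\in[0,\infty],\qquad-\frac{\log(1-\vartheta_n)}{a_n}\to c_1\in[0,\infty].
$$
Then the LDP holds with $j=\infty$. If $\alpha=0$, then $\phi\equiv0$. If $\alpha>0$, then
\begin{equation}\label{eq:corrected}
\phi(v)=\min\Big\{c_0,\ c_1-\alpha\log\frac{1-v}\alpha-(1+\alpha)\log(1+\alpha)\Big\}.
\end{equation}
\end{cor}

\begin{proof}
Let $\alpha=0$. By Chernoff's bound, every subsequential rate function satisfies $J_W(0)=0$ and $J_W(w)\ge w$. Since $\chi(v,w)\le w$ and $\chi(v,0)=0$, the claim follows from \eqref{eq:phi}. If $\alpha>0$, then $J_W(0)=c_0$, $J_W(\infty)=\infty$, and $J_W(w)=c_1+\alpha\Lambda(w/\alpha)$ for $0<w<\infty$. The infimum over $w>0$ in \eqref{eq:phi} is attained at $w=(1+\alpha)(1-v)$, which gives \eqref{eq:corrected}.
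\end{proof}

\begin{rmk}
After the change of speed, the second entry of the minimum in \eqref{eq:corrected} is the moment penalty stated in the arXiv version of \cite{KT}. For $\alpha>0$ the two formulas thus agree when $c_0=\infty$, for example when $\vartheta_n=0$. In general the first entry is needed. If $\vartheta_n=1/2$, the random point follows the cone measure with probability $1/2$, so the rate function must vanish at $\mu_N$. But $m_p(\mu_N)=1$, and there the second entry is infinite. Moreover, if $\alpha>0$ and $\vartheta_n$ alternates between $0$ and $1/n$, then \eqref{eq:corrected} gives different functions along the even and the odd integers, and no LDP holds at this speed.
\end{rmk}

\section{Application to Ky Fan balls}\label{sec:kyfan}

In general, $S_N$ and $\mu_N$ are given only by a variational problem. We solve it for the Ky Fan norms $\|x\|=k_n^{-1}(x_1^*+\ldots+x_{k_n}^*)$ with $k_n/n\to\tau\in(0,1)$. They converge to
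$$
N(\mu)=\frac1\tau\int_0^\tau\mu^*(u)\,\dint u.
$$
The function $\frac2\pi(\omega+\cot\omega\,\log\cos\omega)$ has positive derivative and maps $(0,\pi/2)$ onto $(0,1)$. Let $\omega$ be the point at which it equals $\tau$, and put
$$
a:=\pi\tau,\qquad b:=\frac a{\sin\omega},\qquad c:=b\cos\omega=\sqrt{b^2-a^2}.
$$

\begin{thm}\label{thm:kyfan}
For self-adjoint matrices in these Ky Fan balls, Theorem \ref{thm:main} holds with $S=\Sigma_1$ and
$$
S_N=\log\frac b2+\omega\cot\omega-\frac{1+c}2,
$$
and $\mu_N$ has the density
$$
\varrho(x)=\frac1{2\pi a}\log\bigg|\frac{\sqrt{b^2-x^2}+a}{\sqrt{b^2-x^2}-a}\bigg|,\qquad|x|<b.
$$
For the singular values of square matrices it holds with $S=\Sigma_2$, the same constant, and the density $2\varrho$ on $(0,b)$.
\end{thm}

\begin{proof}
The second assertion follows from the first, since $\Sigma_2$ of a measure on $\R_+$ equals $\Sigma_1$ of its symmetrization. For $z\notin[-b,b]$ let $w=\sqrt{z^2-b^2}$, with $w\sim z$ at infinity, and put
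$$
F(z):=\int_0^1\frac w{w^2+a^2t^2}\,\dint t=\frac1{2ia}\log\frac{w+ia}{w-ia}.
$$
This function is analytic, satisfies $F(z)\sim1/z$ at infinity, and is bounded apart from logarithmic singularities at $\pm c$. Its boundary values on $(-b,b)\setminus\{\pm c\}$ are
$$
F(x\pm i0)=\frac{\sgn(x)}{2\tau}\mathbf 1_{\{|x|>c\}}\mp i\pi\varrho(x).
$$
By Cauchy's formula, $F(z)=\int\varrho(y)(z-y)^{-1}\,\dint y$. Thus $\mu(\dint x):=\varrho(x)\,\dint x$ is a probability measure, and
\begin{equation}\label{eq:hilbert}
\mathrm{p.v.}\!\int\frac{\varrho(y)}{x-y}\,\dint y=\frac{\sgn(x)}{2\tau}\mathbf 1_{\{|x|>c\}}\qquad\text{for almost every }x\in(-b,b).
\end{equation}
Since $\varrho'(x)=x/\big(\pi(c^2-x^2)\sqrt{b^2-x^2}\big)$, integration by parts gives
\begin{align*}
\mu(|x|>c)&=\frac2\pi\int_c^b\frac{x\,\dint x}{(x+c)\sqrt{b^2-x^2}}=\frac2\pi(\omega+\cot\omega\,\log\cos\omega)=\tau,\\
\int_{|x|>c}|x|\,\mu(\dint x)&=\frac1\pi\int_c^b\frac{x\,\dint x}{\sqrt{b^2-x^2}}=\tau.
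\end{align*}
Hence $N(\mu)=1$.

Let $N(\nu)\le1$, and let $T$ be the non-decreasing map that sends $\mu$ to $\nu$. From $\log t\le t-1$ and \eqref{eq:hilbert} we get
\begin{align*}
\Sigma_1(\nu)-\Sigma_1(\mu)&\le\iint\frac{T(x)-T(y)}{x-y}\,\mu(\dint x)\mu(\dint y)-1\\
&=\frac1\tau\int_{|x|>c}\sgn(x)\,T(x)\,\mu(\dint x)-1\le N(\nu)-1\le0.
\end{align*}
For bounded $T$, the equality follows by restricting to $|x-y|>\varepsilon$ and using the $L^2$-convergence of the truncated Hilbert transforms of $\varrho\in L^2$. For general $T$ it follows by truncating $T$, with monotone convergence in the double integral and dominated convergence in the single one. The subsequent inequality holds because $\mu(|x|>c)=\tau$. We conclude that $\mu=\mu_N$.

To compute $S_N$, let $u(z):=\int\log|z-y|\,\mu(\dint y)$. By \eqref{eq:hilbert} we have $u(x)=u(0)+(|x|-c)_+/(2\tau)$ on $[-b,b]$, and so $S_N=u(0)+(1-c)/2$. Integrating $F$ along the imaginary axis, and then by parts, we find as $Y\to\infty$ that
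\begin{align*}
u(iY)-u(0)&=\int_0^Y\frac1a\artanh\frac a{\sqrt{y^2+b^2}}\,\dint y=1+\int_0^Y\frac{y^2\,\dint y}{(y^2+c^2)\sqrt{y^2+b^2}}+o(1)\\
&=1+\log\frac{2Y}b-\omega\cot\omega+o(1).
\end{align*}
Since $u(iY)=\log Y+o(1)$, this gives $u(0)=\log\frac b2-1+\omega\cot\omega$, and the formula for $S_N$ follows.
\end{proof}

\begin{rmk}
As $\tau\downarrow0$, the density $\varrho$ tends to the arcsine density on $(-1,1)$, and $S_N\to-\log2$. As $\tau\uparrow1$, it tends to the Ullman density with parameter one on $(-\pi,\pi)$, and $S_N\to\log(\pi/(2\sqrt e))$. These are the laws and constants for the operator norm and the nuclear norm in \cite{KPT}. By Theorem \ref{thm:main} (i), the ratio of the volumes of the normalized Ky Fan ball and the operator norm ball, raised to the power $1/d_n$, converges to $2e^{S_N}$.
\end{rmk}

\end{document}
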